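\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{cite,bm}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{Neighborly Embeddings of Manifolds in Linear Dimension by Random Projections and Sparse Compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embedded manifold is $k$-neighborly if any $k$ of its points are exactly the points at which it meets some supporting hyperplane. The classical example is the moment curve in $\R^{2k}$. Perles asked for the smallest dimension $d(k,n)$ of a Euclidean space that contains a $k$-neighborly $n$-dimensional manifold, and Kalai and Wigderson proved $d(k,n)\le 2k(k-1)n$. In this paper, we determine the order of growth by proving $k(n+1)\le d(k,n)\le 2k(n+1)$. The constant $2$ is asymptotically sharp when $k$ and $n$ tend to infinity and $n$ is a power of two. More generally, every finite $n$-dimensional simplicial complex has a $k$-neighborly embedding in $\R^{2k(n+1)}$, and for complexes this dimension is optimal for all $k$ and $n$. We also give every compact smooth $n$-manifold a smooth $k$-neighborly embedding in dimension $(2k-1)(2n+1)+1$. The proofs treat $k$ points of a manifold as a sparse signal and compress it linearly. We use a Gaussian random projection for the smooth embedding, and a Vandermonde matrix together with repeated bisection for the optimal one.
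\end{abstract}

\section{Introduction}

Neighborly polytopes are among the basic objects of convex geometry. The standard ones come from the moment curve $t\mapsto(t,t^2,\ldots,t^{2k})$, any $k$ points of which span a face of its convex hull \cite{Gale}. They also appear in compressed sensing, where Donoho and Tanner \cite{DT} identified neighborliness as the condition for recovering sparse nonnegative vectors by linear programming.

It is natural to look for higher-dimensional versions of the moment curve. An embedding of a manifold in $\R^N$ is called $k$-neighborly if, for any $k$ of its points, some hyperplane supports the manifold precisely at these points. At Oberwolfach in 1982, Perles asked for the smallest $N=d(k,n)$ such that $\R^N$ contains a $k$-neighborly $n$-dimensional manifold; see \cite{KW}. Counting dimensions gives a lower bound of order $kn$. Vassiliev \cite{Vassiliev} obtained topological lower bounds, of size about $2kn$ for suitable $k$ and $n$, for embeddings that stay neighborly under small perturbations. Kalai and Wigderson \cite{KW} proved that $d(k,n)\le 2k(k-1)n$ for $k\ge2$. Later, Leroux and Rademacher \cite{LR} studied a relaxed problem in which only generic $k$-tuples need a supporting hyperplane. To our knowledge, the bound in \cite{KW} has remained the best general one, which leaves a gap of order $k$.

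A parallel question about injectivity is much better understood. Random linear maps embed sparse vectors \cite{FR} and smooth manifolds \cite{BW} in a dimension governed by the sparsity or by the dimension of the manifold. Cai-Li-Sun-Wang \cite{CLSW} used this to build small neural networks. They write a function on a structured set as a function of a random projection, extend it off the projected set, and approximate the extension. They also compress the sparse outputs of hidden layers in the same way. Amir-Gortler-Avni-Ravina-Dym \cite{AGARD} showed that $O(kn)$ generic features distinguish all measures with $k$ atoms in $\R^n$. However, neighborliness asks for more. A measure with $k$ atoms must be distinguished from \emph{all} positive measures, and these do not form a low-dimensional set.

In this paper, we likewise apply random projections, here to the problem of Perles. We project a polynomial lift of the manifold to $\R^{2n+1}$ at random, and apply the moment curve to each coordinate. The moment curves confine any competing positive measure to fewer than $2k$ points, so that the problem becomes sparse. On so few points, every function is a sum of functions of the single projected coordinates, and Hermite interpolation extends these to polynomials of low degree. This gives smooth $k$-neighborly embeddings in dimension $(2k-1)(2n+1)+1$, and already shows that $d(k,n)$ has order $kn$.

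To find the right constant, we use sparsity in a second way. We bisect a triangulation infinitely often and follow $k$ points through the process. It turns out that only $k(n+1)$ of the infinitely many vertices impose a constraint. Compressing this sparse pattern gives a $k$-neighborly embedding of every finite $n$-dimensional simplicial complex in $\R^{2k(n+1)}$, and we show that no smaller dimension works for all such complexes. For manifolds, we obtain
\[
k(n+1)\le d(k,n)\le 2k(n+1)\qquad\mbox{for all }k,n\ge1.
\]
Together with a theorem of Chisholm \cite{Chisholm}, it follows that $d(k,n)=(2+o(1))kn$ when $k,n\to\infty$ and $n$ is a power of two. We do not determine the exact value of $d(k,n)$.

We proceed in the following order. Section \ref{sec:pre} collects facts about neighborly embeddings, sparse vectors and regular maps. Section \ref{sec:smooth} constructs smooth embeddings by random projections. Section \ref{sec:opt} constructs the embeddings in dimension $2k(n+1)$. Section \ref{sec:lower} contains the lower bounds and compares the results.

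\section{Neighborly Embeddings and Sparse Vectors}\label{sec:pre}

In this section, we fix the definitions and prepare the tools used later. Throughout, $k$ and $n$ are positive integers. An embedding is a homeomorphism onto its image, unless it is said to be smooth.

\subsection{Neighborly Embeddings and Certificates}

Let $X$ be an infinite metric space and $S\subset X$. We call $f:X\to\R$ a \emph{certificate} for $S$ if $f=0$ on $S$ and $f>0$ on $X\setminus S$. An embedding $\bm{\phi}:X\to\R^N$ is \emph{$k$-neighborly} if every $S$ with $1\le|S|\le k$ has a certificate of the form $f(\bm x)=c+\langle\bm a,\bm\phi(\bm x)\rangle$. It makes no difference to ask this only for $|S|=k$. Indeed, a smaller set is the intersection of two sets of size $k$, and we can add their certificates. The property passes to subspaces of $X$.

It is convenient to work with spaces of functions in place of maps.

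\begin{lem}\label{lem:space}
Let $X$ be an infinite compact metric space, and let $V$ be a linear space of continuous functions on $X$ with $\dim V\le N+1$. If $V$ contains a certificate for every $S$ with $1\le|S|\le k$, then $X$ has a $k$-neighborly embedding in $\R^N$.
\end{lem}
\begin{proof}
The sum $w$ of certificates for two different single points is positive on $X$. Choose $f_1,\ldots,f_N\in V$ that span $V$ together with $w$, and put $\bm\phi=(f_1/w,\ldots,f_N/w)$. If $f\in V$ is a certificate, then so is $f/w$, and it is an affine function of $\bm\phi$. The certificates for single points show that $\bm\phi$ is injective. Since $X$ is compact, $\bm\phi$ is an embedding.
\end{proof}

\subsection{Sparse Vectors and the Moment Curve}

We will need to compress sparse vectors with infinitely many coordinates. The number of rows of a Gaussian matrix with the restricted isometry property grows with the number of coordinates, so we use a Vandermonde matrix for this purpose. Let $\tau_i=2^{-i}$ for $i\ge1$. For a real polynomial $P$, define
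\[
s_j(P)=P(\tau_{2j-1}),\qquad t_j(P)=P(\tau_{2j}),\qquad \|P\|=\sup_{i\ge1}|P(\tau_i)|.
\]
Note that $\|\cdot\|$ is a norm. The following lemma is a stable form of Gale's evenness condition \cite{Gale}. It says that a polynomial which is small on a sparse set of pairs of nodes has one sign at all other nodes.

\begin{lem}\label{lem:gale}
Let $K\ge1$ be an integer and $\delta_j=2^{-2K(2j+1)}/(8K)$. Let $B$ be a set of positive integers with $1\le|B|\le K$. Suppose that $\deg P\le2|B|$, $\|P\|=1$, and
\[
|s_j(P)|\le\delta_j,\quad |t_j(P)|\le\delta_j\qquad\mbox{for all }j\in B.
\]
Then, after replacing $P$ by $-P$ if necessary,
\[
s_j(P)\ge\delta_j,\quad t_j(P)\ge\delta_j\qquad\mbox{for all }j\notin B.
\]
\end{lem}
\begin{proof}
Let $I=\bigcup_{j\in B}\{2j-1,2j\}$ and $Q(t)=\prod_{i\in I}(t-\tau_i)$. By partial fractions, there is a constant $c$ such that
\begin{equation}\label{eq:pf}
\frac{P(\tau_l)}{Q(\tau_l)}=c+\sum_{i\in I}\frac{P(\tau_i)}{Q'(\tau_i)(\tau_l-\tau_i)}\qquad\mbox{for all }l\notin I.
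\end{equation}
If $i\in\{2j-1,2j\}$, then every other node has distance at least $2^{-2j-1}$ from $\tau_i$. Hence a product of at most $2K$ such distances is at least $8K\delta_j$. So each term of the sum in \eqref{eq:pf} has absolute value at most $1/(8K)$, and the sum has absolute value at most $1/4$.

No node lies strictly between $\tau_{2j}$ and $\tau_{2j-1}$. Therefore $0<Q(\tau_l)\le1$ for $l\notin I$. Since $\|P\|=1$ and $|P(\tau_i)|\le1/8$ for $i\in I$, \eqref{eq:pf} forces $|c|\ge3/4$. We may assume $c\ge3/4$. For $j\notin B$ and $l\in\{2j-1,2j\}$, we then have $P(\tau_l)\ge\frac12Q(\tau_l)\ge4K\delta_j\ge\delta_j$.
\end{proof}

\subsection{Regular Maps}

A continuous map $X\to\R^L$ is \emph{$r$-regular} if it sends any $r$ distinct points to linearly independent vectors. Radon's classical argument relates this to neighborliness.

\begin{lem}\label{lem:radon}
If $\bm\phi:X\to\R^N$ is $k$-neighborly, then $\hat{\bm\phi}=(1,\bm\phi):X\to\R^{N+1}$ is $(2k+1)$-regular.
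\end{lem}
\begin{proof}
Suppose that $\sum_{\bm z}\lambda_{\bm z}\hat{\bm\phi}(\bm z)=0$ is a nontrivial relation on at most $2k+1$ points. The coefficients sum to zero, so both signs occur. We may assume that the set $S$ of points with a negative coefficient has at most $k$ elements. If $f$ is a certificate for $S$ that is affine in $\bm\phi$, then $0=\sum_{\bm z}\lambda_{\bm z}f(\bm z)>0$, a contradiction.
\end{proof}

Let $\alpha(r)$ be the number of ones in the binary expansion of $r$. We will use the following lower bound.

\begin{thm}[Chisholm \cite{Chisholm}]\label{thm:chisholm}
Let $n$ be a power of two. If there is an $r$-regular map $\R^n\to\R^L$, then $L\ge n(r-\alpha(r))+\alpha(r)$.
\end{thm}

\section{Smooth Neighborly Embeddings by Random Projections}\label{sec:smooth}

In this section, we show that a random projection followed by a coordinatewise polynomial map is neighborly.

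\subsection{The Embedding}

Let $\mathcal M\subset\R^D$ be a compact smooth $n$-dimensional submanifold, possibly with boundary. Let $\bm\nu(\bm x)\in\R^{D'}$ be the vector of all monomials of degree at most $2k-1$ in $\bm x\in\R^D$. Put $m=2n+1$, let $\bm A\in\R^{m\times D'}$ have independent standard Gaussian entries, and write
\[
\bm A\bm\nu(\bm x)=(\psi_1(\bm x),\ldots,\psi_m(\bm x)).
\]

\begin{thm}\label{thm:smooth}
With probability one, the map
\[
\bm\phi=\Big(\big(\psi_i^{\,l}\big)_{1\le i\le m,\ 1\le l\le 2k-1},\ \sum_{i=1}^m\psi_i^{2k}\Big)
\]
is a smooth $k$-neighborly embedding of $\mathcal M$ in $\R^{(2k-1)(2n+1)+1}$.
\end{thm}

\begin{rem}
The number $2n+1$ plays the same role here as in the superposition theorem of Kolmogorov and Ostrand \cite{Ostrand}, whose dual form for measures was studied by Sternfeld \cite{Sternfeld}. We need superpositions only on small finite sets, and this allows the inner functions $\psi_i$ to be polynomials. The use of expansion below follows the recovery of sparse nonnegative vectors from expander graphs, as in Khajehnejad-Dimakis-Xu-Hassibi \cite{KDXH}.
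\end{rem}

\subsection{Random Projections Expand Small Sets}

The next lemma takes the place of the restricted isometry property. It needs no separation between the points.

\begin{lem}\label{lem:expand}
With probability one, $\bm A\bm\nu$ is an immersion of $\mathcal M$, and the following hold for every $Z\subset\mathcal M$ with $1\le|Z|\le2k$.
\begin{itemize}
\item[(i)] $\sum_{i=1}^m|\psi_i(Z)|\ge(n+1)|Z|$.
\item[(ii)] Every function on $Z$ has the form $\sum_{i=1}^m g_i\circ\psi_i$ for some functions $g_i:\psi_i(Z)\to\R$.
\end{itemize}
\end{lem}
\begin{proof}
We use the following consequence of Sard's theorem. If linear subspaces of codimension $c$ in $\R^{m\times D'}$ depend smoothly on a point of a manifold of dimension less than $c$, then their union has measure zero. For this purpose we extend $\mathcal M$ slightly beyond its boundary.

For a unit tangent vector $\bm v$ of $\mathcal M$, we have $d\bm\nu(\bm v)\ne\bm0$. So the condition $\bm A\,d\bm\nu(\bm v)=\bm0$ has codimension $m$. The unit tangent bundle has dimension $2n-1<m$, and hence $\bm A\bm\nu$ is almost surely an immersion.

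Next, fix $r\le2k$ and partitions $\Pi_1,\ldots,\Pi_m$ of $\{1,\ldots,r\}$, where $\Pi_i$ has $r_i$ blocks and $\sum_ir_i<(n+1)r$. For distinct points $\bm z_1,\ldots,\bm z_r$, the vectors $\bm\nu(\bm z_1),\ldots,\bm\nu(\bm z_r)$ are linearly independent by polynomial interpolation. Consider the matrices $\bm A$ such that, for every $i$, the map $p\mapsto\psi_i(\bm z_p)$ is constant on each block of $\Pi_i$. They form a subspace of codimension
\[
\sum_{i=1}^m(r-r_i)>(2n+1)r-(n+1)r=nr.
\]
The tuples $(\bm z_1,\ldots,\bm z_r)$ form a manifold of dimension $nr$, so almost surely $\bm A$ lies in none of these subspaces. There are finitely many choices of $r$ and of the partitions, and (i) follows.

Finally, assume that (i) holds for all sets of size at most $2k$ and that (ii) fails for $Z$. By duality, there is a nonzero $\lambda:Z\to\R$ whose sum over every level set of every $\psi_i$ is zero. Let $Z'$ be its support. By (i), some $i$ satisfies $|\psi_i(Z')|>|Z'|/2$. Then some level set of $\psi_i$ meets $Z'$ in exactly one point, and the sum of $\lambda$ over it is nonzero. This is a contradiction.
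\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Fix $\bm A$ as in Lemma \ref{lem:expand}. By (i) with $|Z|=2$, the immersion $\bm A\bm\nu$ is injective. So $\bm\phi$ is a smooth embedding.

Let $S\subset\mathcal M$ with $1\le|S|\le k$. Define
\[
h_i(t)=(1+t^2)^{k-|\psi_i(S)|}\prod_{s\in\psi_i(S)}(t-s)^2,\qquad h=\sum_{i=1}^mh_i\circ\psi_i.
\]
Each $h_i$ is monic of degree $2k$, so $h$ is an affine function of $\bm\phi$. It is nonnegative, and its zero set is
\[
Z=\{\bm x\in\mathcal M:\ \psi_i(\bm x)\in\psi_i(S)\mbox{ for all }i\}\supset S.
\]
If $Z$ had a subset of $2k$ points, then (i) would give $(2n+1)k\ge2k(n+1)$. Hence $|Z|<2k$.

It remains to remove the zeros in $Z\setminus S$. By (ii), there are functions $g_i$ on $\psi_i(Z)=\psi_i(S)$ such that $g=\sum_ig_i\circ\psi_i$ equals $0$ on $S$ and $1$ on $Z\setminus S$. By Hermite interpolation, we extend each $g_i$ to a polynomial of degree at most $2k-1$ whose derivative vanishes on $\psi_i(S)$. Then $g$ is defined on $\mathcal M$ and is an affine function of $\bm\phi$. For $\bm y$ near a point $\bm x\in S$, we have
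\[
|g(\bm y)|=|g(\bm y)-g(\bm x)|\le C_1\sum_{i=1}^m\big(\psi_i(\bm y)-\psi_i(\bm x)\big)^2\le C_2h(\bm y),
\]
with constants depending on $S$. Near the points of $Z\setminus S$, we have $g>0$. Outside these open neighborhoods, $h$ has a positive lower bound by compactness, and $g$ is bounded. Therefore $g+\Lambda h$ is a certificate for $S$ when $\Lambda$ is large enough.
\end{proof}

\section{Optimal Neighborly Embeddings by Sparse Compression}\label{sec:opt}

In this section, we reduce the dimension from about $4kn$ to $2k(n+1)$. We give up smoothness, and in return the construction applies to all finite simplicial complexes.

\begin{thm}\label{thm:main}
Every finite $n$-dimensional simplicial complex $X$ has a $k$-neighborly embedding in $\R^{2k(n+1)}$. In particular, so does every compact smooth $n$-manifold, and $d(k,n)\le2k(n+1)$.
\end{thm}

\begin{rem}
If we put the vertices of $X$ on the moment curve in $\R^{2k(n+1)}$ and extend linearly, then any $k$ simplices span a face of the convex hull. This is the classical neighborliness of cyclic polytopes. Our task is to keep such a property while the simplices shrink to points, and to make the supporting hyperplanes converge. We do so by adding vertices one at a time at rapidly decreasing scales, which is similar in spirit to Shemer's sewing construction of neighborly polytopes \cite{Shemer}.
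\end{rem}

\begin{rem}
In terms of compressed sensing, Theorem \ref{thm:main} provides $2k(n+1)$ continuous measurements that determine every probability measure on $X$ with at most $k$ atoms among all probability measures, however close the atoms are. Indeed, a certificate forces a measure with the same measurements to be supported on the same atoms, and Lemma \ref{lem:radon} determines the weights.
\end{rem}

\subsection{Bisection and the Function Space}

Let $K=k(n+1)$, and let $\delta_j$ be as in Lemma \ref{lem:gale}. After enlarging $X$, we may assume that every simplex lies in an $n$-simplex. We realize $X$ in a Euclidean space, and denote its triangulation by $\mathcal T_q$ and its vertices by $\bm v_1,\ldots,\bm v_q$.

For $j>q$, choose a longest edge $\bm v_a\bm v_b$ of $\mathcal T_{j-1}$ and let $\bm v_j$ be its midpoint. We call $a$ and $b$ the \emph{parents} of $j$. To obtain $\mathcal T_j$, we cut each simplex containing this edge into two halves, by replacing either $\bm v_a$ or $\bm v_b$ with $\bm v_j$. Each new edge is at most $\sqrt3/2$ times as long as the edge that was removed. So the maximal edge length is reduced by this factor after finitely many steps, and the mesh of $\mathcal T_j$ tends to zero.

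Define scales by $\eta_q=1$ and
\begin{equation}\label{eq:eta}
200\,\eta_{j+1}=\delta_j\eta_j^2,\qquad j\ge q.
\end{equation}
In particular, $\eta_{j+1}\le\eta_j^2/200\le\eta_j/200$. Given a polynomial $P$ of degree at most $2K$, we write $s_j=s_j(P)$ and $t_j=t_j(P)$, and we attach two numbers $F_j$ and $G_j$ to each vertex $\bm v_j$. For $j\le q$, we put $F_j=s_j$ and $G_j=t_j$. For $j>q$ with parents $a$ and $b$, we put
\begin{align}
F_j&=\tfrac12(F_a+F_b)+\eta_j(G_a+G_b)+\eta_j^2s_j,\label{eq:F}\\
G_j&=F_a+F_b-\eta_j^2t_j.\label{eq:G}
\end{align}
These numbers depend linearly on $P$.

The number $F_j$ will be the value of a function at $\bm v_j$, while $G_j$ is auxiliary. The reason for it is that a certificate must bend in both directions. If two neighboring vertices are zeros and their midpoint is not, then the value at the midpoint lies above the chord. If the midpoint and just one endpoint are zeros, then it lies below the chord. The middle term of \eqref{eq:F} allows both while $s_j$ and $t_j$ stay positive.

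Suppose that $\|P\|\le1$. We claim that $|F_j|\le2$ and $|G_j|\le5$ for all $j$, and that
\begin{equation}\label{eq:step}
\big|F_j-\tfrac12(F_a+F_b)\big|\le11\eta_j\qquad\mbox{for }j>q.
\end{equation}
Indeed, the bounds for earlier indices imply $|G_j|\le5$ and \eqref{eq:step}, and hence $|F_j|\le1+11\sum_{i=q+1}^j\eta_i\le2$.

For $j\ge q$, let $f_{P,j}$ be the function that is affine on each simplex of $\mathcal T_j$ and equals $F_i$ at $\bm v_i$ for $i\le j$. By \eqref{eq:step}, $\|f_{P,j}-f_{P,j-1}\|_\infty\le11\eta_j$ for $j>q$. So $f_{P,j}$ converges uniformly to a continuous function $f_P$, and
\begin{equation}\label{eq:tail}
\|f_P-f_{P,j}\|_\infty\le22\eta_{j+1}\qquad\mbox{whenever }\|P\|\le1.
\end{equation}
By homogeneity, $f_P$ is defined for every $P$ of degree at most $2K$. These functions form a linear space $V$ with $\dim V\le2K+1$. We will show that $V$ contains all the required certificates.

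\subsection{The Sparse Pattern of \boldmath$k$ Points}

Fix $S=\{\bm x_1,\ldots,\bm x_k\}\subset X$, where repetitions are allowed. For each $p\le k$, choose $n$-simplices $\sigma_j^p\in\mathcal T_j$ that contain $\bm x_p$ and satisfy $\sigma_q^p\supset\sigma_{q+1}^p\supset\cdots$. Let $U_j$ be the set of indices of the vertices of $\sigma_j^1,\ldots,\sigma_j^k$. Then $|U_j|\le K$.

Consider a step $j>q$ with parents $a$ and $b$. If no $\sigma_{j-1}^p$ contains the edge $\bm v_a\bm v_b$, then the chosen simplices do not change. Otherwise, $a,b\in U_{j-1}$, and each chosen simplex containing the edge gains $\bm v_j$ and keeps one of $\bm v_a$ and $\bm v_b$. Hence every step has one of three types.
\begin{itemize}
\item \emph{Idle:} $U_j=U_{j-1}$.
\item \emph{Branching:} $a,b\in U_{j-1}$ and $U_j=U_{j-1}\cup\{j\}$.
\item \emph{Dropping:} $a,b\in U_{j-1}$ and $U_j=(U_{j-1}\cup\{j\})\setminus\{b\}$.
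\end{itemize}
In the last case we have called the dropped parent $b$. This is harmless, since \eqref{eq:F} and \eqref{eq:G} are symmetric in $a$ and $b$.

Only branching steps increase $|U_j|$. So for every $J\ge q$, the set
\[
B_J=U_q\cup\{j:\ q<j\le J,\ \mbox{step }j\mbox{ is branching}\}
\]
satisfies $|B_J|=|U_J|\le K$. This is the sparsity that we use.

\begin{lem}\label{lem:margin}
For every $J\ge q$, there is a polynomial $P$ with $\deg P\le2K$ and $\|P\|=1$ such that, for all $q\le j\le J$,
\begin{align}
\max\{|F_i|,|G_i|\}&\le4\eta_{j+1}&&\mbox{if }i\in U_j,\label{eq:small}\\
F_i&\ge100\eta_{j+1}&&\mbox{if }i\le j\mbox{ and }i\notin U_j.\label{eq:large}
\end{align}
\end{lem}
\begin{proof}
The equations $F_i=G_i=0$ for $i\in U_J$ are $2|B_J|$ homogeneous linear conditions on $P$. So they have a solution with $\deg P\le2|B_J|$ and $\|P\|=1$. We show that this solution works up to sign.

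First, we prove \eqref{eq:small} by downward induction. It holds for $j=J$. Suppose that it holds for some $j>q$. To prove it for $j-1$, we only need to consider the dropped parent $b$ of a dropping step $j$. In this case $a,j\in U_j$, so $F_a,G_a,F_j,G_j$ have absolute value at most $4\eta_{j+1}\le\eta_j^2$. By \eqref{eq:G}, we have $|F_a+F_b|\le2\eta_j^2$. Then \eqref{eq:F} gives $\eta_j|G_a+G_b|\le3\eta_j^2$. Therefore
\[
|F_b|\le3\eta_j^2\le4\eta_j,\qquad |G_b|\le3\eta_j+\eta_j^2\le4\eta_j,
\]
as required.

Next, we show that $P$ is small at the nodes indexed by $B_J$. If $i\in U_q$, then \eqref{eq:small} gives
\[
\max\{|s_i|,|t_i|\}\le4\eta_{q+1}\le\delta_q\le\delta_i.
\]
If $j\le J$ is a branching step, then $a,b,j\in U_j$. So \eqref{eq:F}, \eqref{eq:G} and \eqref{eq:small} give
\[
\eta_j^2\max\{|s_j|,|t_j|\}\le12\eta_{j+1}\le\delta_j\eta_j^2.
\]
Thus Lemma \ref{lem:gale} applies with $B=B_J$. After a change of sign, which preserves \eqref{eq:small}, we have
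\begin{equation}\label{eq:pos}
s_j\ge\delta_j,\quad t_j\ge\delta_j\qquad\mbox{for all }j\notin B_J.
\end{equation}

Finally, we prove \eqref{eq:large} by upward induction. If $i\le q$ and $i\notin U_q$, then $F_i=s_i\ge\delta_q=200\eta_{q+1}$. Now let $q<j\le J$, and suppose that \eqref{eq:large} holds for $j-1$. The indices $i<j$ outside $U_{j-1}$ satisfy $F_i\ge100\eta_j\ge100\eta_{j+1}$. At a branching step, there is no other index to check. At the other steps, $j\notin B_J$, so \eqref{eq:eta} and \eqref{eq:pos} show that $\eta_j^2s_j$ and $\eta_j^2t_j$ are at least $200\eta_{j+1}$. There are three cases.

If the step is dropping, then the remaining index is $b$. Since $a,j\in U_j$, \eqref{eq:G} and \eqref{eq:small} give
\[
F_b=\eta_j^2t_j+G_j-F_a\ge(200-8)\eta_{j+1}.
\]
If the step is idle and both parents belong to $U_j$, then the remaining index is $j$. By \eqref{eq:F} and \eqref{eq:small},
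\[
F_j\ge(200-4-8\eta_j)\eta_{j+1}\ge100\eta_{j+1}.
\]
If the step is idle and some parent lies outside $U_j=U_{j-1}$, then the remaining index is again $j$. One of $F_a$ and $F_b$ is at least $100\eta_j$, and the other is at least $-4\eta_j$. By \eqref{eq:step},
\[
F_j\ge48\eta_j-11\eta_j\ge100\eta_{j+1}.
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P_J$ be the polynomial given by Lemma \ref{lem:margin}. These polynomials lie on the unit sphere of a finite-dimensional space, so a subsequence converges to some $P$ with $\|P\|=1$. Each $F_i$ and $G_i$ is linear in $P$. Hence $P$ satisfies \eqref{eq:small} and \eqref{eq:large} for all $j\ge q$.

Since $\bm x_p\in\sigma_j^p$, \eqref{eq:small} and \eqref{eq:tail} give $|f_P(\bm x_p)|\le26\eta_{j+1}$ for every $j\ge q$. So $f_P=0$ on $S$.

Now let $\bm y\in X\setminus S$. Choose $j$ so large that the mesh of $\mathcal T_j$ is less than half the distance from $\bm y$ to $S$. Then a simplex of $\mathcal T_j$ containing $\bm y$ has no vertex with index in $U_j$. By \eqref{eq:large} and \eqref{eq:tail},
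\[
f_P(\bm y)\ge100\eta_{j+1}-22\eta_{j+1}>0.
\]
Thus $f_P\in V$ is a certificate for $S$. The space $V$ does not depend on $S$, so Lemma \ref{lem:space} gives a $k$-neighborly embedding of $X$ in $\R^{2K}$. The last assertions follow by triangulating a compact smooth manifold, for example the sphere $S^n$.
\end{proof}

\section{Lower Bounds and Comparison}\label{sec:lower}

In this section, we show that Theorem \ref{thm:main} is optimal for complexes and nearly optimal for manifolds. The arguments are standard applications of the Borsuk-Ulam theorem \cite{Matousek}, which says that a continuous odd map $S^{L-1}\to\R^N$ has a zero if $N<L$. Part (i) below follows the van Kampen-Flores argument for joins, due to Gr\"unbaum \cite{Grunbaum}. The lower bound in (ii) is the known linear one, which we prove by the argument of Boltyanskii-Ryshkov-Shashkin \cite{BRS} for regular maps.

\begin{thm}\label{thm:lower}
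For all $k,n\ge1$, the following hold.
\begin{itemize}
\item[(i)] The smallest $N$ such that every finite $n$-dimensional simplicial complex has a $k$-neighborly embedding in $\R^N$ is exactly $2k(n+1)$.
\item[(ii)] $k(n+1)\le d(k,n)\le2k(n+1)$.
\item[(iii)] If $n$ is a power of two, then $2kn-\alpha(k)(n-1)\le d(k,n)\le2kn+2k$. In particular, $d(k,n)/(2kn)\to1$ as $k,n\to\infty$ with $n$ a power of two.
\end{itemize}
\end{thm}
\begin{proof}
All the upper bounds come from Theorem \ref{thm:main}. For the lower bounds, let $\bm\phi:X\to\R^N$ be $k$-neighborly, and write $[\bm x]$ for the unit mass at $\bm x$.

We start with an observation. Let $\bm z\in X$. Suppose that to each $\bm u\in S^{L-1}$ we assign a nonzero signed measure $\mu_{\bm u}$ that consists of at most $2k$ atoms, none of them at $\bm z$. Suppose also that $\bm u\mapsto\int\hat{\bm\phi}\,d\mu_{\bm u}$ is continuous and odd. By Lemma \ref{lem:radon}, this map has no zero in the $N$-dimensional quotient $\R^{N+1}/\R\hat{\bm\phi}(\bm z)$. Hence $N\ge L$.

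(i) Let $K=k(n+1)$, and let $X$ be the set of probability vectors in $\R^{3K+1}$ with at most $n+1$ nonzero entries. This is the $n$-skeleton of a simplex. Let $\bm z$ be its last vertex, and divide the other coordinates into $k$ groups of $n+1$ triples each. The unit vectors $\bm u\in\R^{3K}$ whose entries sum to zero on every triple form a sphere $S^{2K-1}$. Subtract from each triple of $\bm u$ its median, and call the result $\bm w$. Then $\bm w$ is a nonzero, continuous and odd function of $\bm u$. Each of its triples has at most one positive entry and at most one negative entry.

Let $\bm w_p^+$ and $\bm w_p^-$ be the positive and negative parts of $\bm w$ on the $p$-th group, extended by zeros to nonnegative vectors in $\R^{3K+1}$. These $2k$ vectors have disjoint supports of size at most $n+1$. Define
\[
\mu_{\bm u}=\sum_{p=1}^k\left(\|\bm w_p^+\|_1\left[\frac{\bm w_p^+}{\|\bm w_p^+\|_1}\right]-\|\bm w_p^-\|_1\left[\frac{\bm w_p^-}{\|\bm w_p^-\|_1}\right]\right),
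\]
where terms of weight zero are omitted. The atoms are distinct, so $\mu_{\bm u}\ne0$. The integral of $\hat{\bm\phi}$ is odd in $\bm u$, and it is continuous because $\hat{\bm\phi}$ is continuous and bounded. The observation gives $N\ge2K$.

(ii) After restricting to a chart, we may take $X=\R^n$. Let $\bm z=\bm0$ and $\bm c_p=(3p,0,\ldots,0)$ for $1\le p\le k$. For a unit vector $\bm u=(r_p,\bm y_p)_{p=1}^k$ in $(\R\times\R^n)^k$, define
\[
\mu_{\bm u}=\sum_{p=1}^k\Big((\|\bm y_p\|_2+r_p)[\bm c_p+\bm y_p]-(\|\bm y_p\|_2-r_p)[\bm c_p-\bm y_p]\Big).
\]
The summands are supported in disjoint balls that miss $\bm z$, and the $p$-th summand vanishes only if $(r_p,\bm y_p)=\bm0$. The observation gives $N\ge k(n+1)$.

(iii) Again we may take $X=\R^n$. We apply Theorem \ref{thm:chisholm} to the $(2k+1)$-regular map $\hat{\bm\phi}$. Since $\alpha(2k+1)=\alpha(k)+1$, we obtain
\[
N+1\ge n(2k-\alpha(k))+\alpha(k)+1,
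\]
which is the stated bound. The limit follows from $\alpha(k)\le\log_2(k+1)$.
\end{proof}

Table \ref{table:bounds} compares the bounds for a few values of $k$ and $n$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
\hline
$(k,n)$ & Lower bound & Theorem \ref{thm:main} & Theorem \ref{thm:smooth} (smooth) & Kalai-Wigderson \cite{KW}\\
\hline
$(4,4)$ & 29 & 40 & 64 & 96\\
$(16,16)$ & 497 & 544 & 1,024 & 7,680\\
$(64,64)$ & 8,129 & 8,320 & 16,384 & 516,096\\
\hline
\end{tabular}
\caption{Bounds for $d(k,n)$. The lower bound is the one in Theorem \ref{thm:lower}(iii), and the last three columns are upper bounds.}
\label{table:bounds}
\end{table}

\begin{rem}
We leave two questions about the constant open. When $n$ is far from a power of two, our bounds determine $d(k,n)$ only up to a factor of at most $2$. Also, we do not know whether the dimension $(2+o(1))kn$ can be attained by smooth embeddings.
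\end{rem}

\end{document}
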